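# Multicast congestion with few Steiner tree computations – determinism versus randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combinatorial algorithms for minimum multicast congestion sweep over the $k$ requests and compute an $r$-approximate minimum Steiner tree for each. We ask whether edge lengths that react more steeply than the usual analysis allows can provably save sweeps. For a network with $m$ edges and fractional optimum $\mathrm{OPT}\ge1$, we deterministically obtain congestion $(1+\varepsilon)r\,\mathrm{OPT}+O(\sqrt{\mathrm{OPT}\ln m}+\ln m)$ in
$$O\big(\min\{\varepsilon^{-2},\ \varepsilon^{-1}\sqrt{\ln k}\}\cdot\ln m\big)$$
sweeps. For small $\varepsilon$ and $(\varepsilon^{-1}\ln m)^{40}\le k\le m^{1/50}$, this order, including the factor $\sqrt{\ln k}$, is optimal among deterministic oracle algorithms that work for arbitrary families of edge sets. The lower bound persists if the order of the oracle calls is chosen in advance with $\frac12\log_2m$ random bits. With $O(\ln m)$ random bits, one sweep solves the same threshold problem.

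**Keywords.** Multicast congestion, approximation algorithms, oracle complexity, derandomization.

**Mathematics Subject Classification.** 68W25, 90C27, 68Q17.

## 1. Introduction

In the *minimum multicast congestion problem* we are given an undirected graph $G=(V,E)$ and requests $S_1,\dots,S_k\subseteq V$. Each request has to be connected by a Steiner tree, and the largest number of trees on an edge is to be minimized. The fast algorithms for this problem work in *sweeps*. They visit the requests in turn, serve each by a short tree, and lengthen the edges just used.

Baltz and Srivastav [2] found that theory and implementation disagree on how fast the lengths should grow. The analysis of the Garg–Könemann approach needs lengths that change by a factor of only $1+O(\varepsilon)$ when an edge is used $\mathrm{OPT}$ times. This is the source of the factor $\varepsilon^{-2}$ in the number of sweeps. The best heuristic in [2] penalizes congestion far more sharply, and on randomly generated requests it usually needed only a few sweeps.

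This raises two questions. How many sweeps can steep lengths provably save? And how much randomness does it take to get down to a single sweep?

### 1.1. Previous work

Vempala and Vöcking [19] and Carr and Vempala [5] approximated multicast congestion by rounding linear programs. Jansen and Zhang [11] gave a combinatorial algorithm. Building on Radzik [16] and Garg and Könemann [8], Baltz and Srivastav [2] obtained the guarantee of randomized rounding with $O(k\varepsilon^{-2}\ln k\ln m)$ Steiner tree computations.

The fractional problem is a case of min-max resource sharing. Here Müller, Radke and Vygen [15] and then Blankenburg [4] reduced the number of oracle calls, the latter to $O((k+m)\varepsilon^{-2}\ln m)$. Kolmogorov [14] extends the cyclic scheme to mixed packing and covering constraints. Klein and Young [13] proved a lower bound quadratic in $1/\varepsilon$ for Dantzig–Wolfe-type algorithms, and Blankenburg derived from it that his bound is optimal within a natural class. These lower bounds depend on the width, that is, on how large one oracle answer is relative to the optimum. They leave room for improvement when $\mathrm{OPT}$ is large.

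A linear dependence on $1/\varepsilon$ is known with stronger tools. Sherman [18] obtained it for undirected multicommodity flow. Chen, Graur and Sidford [7] need $m^{o(1)}\varepsilon^{-1}$ calls per block, but their oracle minimizes separable *convex* functions to high accuracy. An approximate Steiner tree routine does not provide this.

Randomization helps considerably. With an exact oracle and $\mathrm{OPT}=\Omega(\varepsilon^{-2}\ln m)$, one sweep in uniformly random order suffices (Gupta and Molinaro [9]; see also [1]). Woodworth and Srebro [20] separated deterministic from randomized algorithms for Euclidean finite-sum minimization. Kesselheim, Kleinberg and Niazadeh [12] studied how much entropy a random order needs in secretary problems.

### 1.2. Our results

Put
$$D:=\min\{\varepsilon^{-2},\ \varepsilon^{-1}\sqrt{\ln k}\}.$$
In Section 2 we show that, for $\mathrm{OPT}\ge1$, a deterministic algorithm reaches fractional congestion $(1+\varepsilon)r\,\mathrm{OPT}+1$ in $O(D\ln m)$ sweeps (Theorem 2.6). The additive 1 is absorbed by rounding, so the same number of sweeps suffices for the integral problem (Corollary 2.7). Each edge computes its length from its own history. An edge doubles its price scale after an excess of $O(\mathrm{OPT}\sqrt{\ln k})$ uses, independently of $\varepsilon$.

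In Section 3 we prove that $\Omega(kD\ln m)$ oracle calls are necessary for every deterministic algorithm, even one that chooses the next request adaptively (Theorem 3.1). As in [13], this is a black-box bound: the algorithm must work for arbitrary families of edge sets in place of Steiner trees. It holds for small $\varepsilon$ and $(\varepsilon^{-1}\ln m)^{40}\le k\le m^{1/50}$. In this range the deterministic complexity is therefore determined up to a constant factor.

In the same range we locate a threshold for randomness. Drawing the order of the calls in advance from a list of $\sqrt m$ orders saves nothing (Theorem 3.1b). An explicit family of $m^{O(1)}$ orders reduces the number of calls to $k$ (Theorem 2.8).

### 1.3. Notations

Let $m=|E|\ge2$, $k\ge2$, $\varepsilon\in(0,1]$ and $1\le r\le2$. The Steiner trees for $S_i$, viewed as edge sets, form the family $\mathcal T_i$. A *fractional solution* chooses for each $i$ a convex combination $c_i$ of incidence vectors of members of $\mathcal T_i$. Its congestion is $\max_e\sum_ic_i(e)$. We fix an optimal fractional solution $c^*$, of congestion $\mathrm{OPT}$.

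For $l:E\to\mathbb R_{\ge0}$ and $F\subseteq E$ let $l(F)=\sum_{e\in F}l(e)$. A *call* $(i,l)$ returns a member $T\in\mathcal T_i$ of at most $r$ times the minimum length. Hence
$$l(T)\le r\sum_{e}l(e)c_i^*(e).\tag{1}$$
A *sweep* makes one call for each request. The *average* of $t$ sweeps gives weight $1/t$ to every returned tree.

In the *threshold problem* we are given $\lambda\ge r\,\mathrm{OPT}$ and want congestion at most $(1+\varepsilon)\lambda$. We write $x_+=\max\{x,0\}$. Real arithmetic, including $\exp$, has unit cost.

## 2. Approximation algorithms

### 2.1. Exponential lengths

We first recall the estimate behind [8] and [2].

**Lemma 2.1.** *Let the requests of a set $I$ be served one after the other, each use of an edge multiplying its length by $1+\eta$. If $r\sum_{i\in I}c_i^*(e)\le\nu$ for all $e$ and $\eta\nu<1$, then $l(E)$ grows by a factor of at most $1/(1-\eta\nu)$. Consequently, after $B$ such sets, starting from $l\equiv1$, no edge has been used more than*
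$$\frac{1+\eta}{\eta}\Big(\ln m+\frac{B\eta\nu}{1-\eta\nu}\Big)\tag{2}$$
*times.*

*Proof.* Let $l'$ be the lengths after serving $I$. Lengths only increase, so (1) gives $l'(E)\le l(E)+\eta\nu\,l'(E)$. For (2), take logarithms and use $\ln(1+\eta)\ge\eta/(1+\eta)$ and $-\ln(1-x)\le x/(1-x)$. □

**Corollary 2.2.**

a) *If $\lambda\ge\max\{1,r\,\mathrm{OPT}\}$ and $0<\alpha\le1$, then $O(\alpha^{-2}\ln m)$ sweeps give congestion at most $(1+\alpha)\lambda$.*

b) *If $\mathrm{OPT}\ge1$, then $O(\ln m)$ sweeps give a number $\lambda_0\in[1,r\,\mathrm{OPT}]$ and a fractional solution of congestion at most $8\lambda_0$.*

*Proof.* a) Put $a=\alpha/6$ and $\eta=a/\lambda$, and average $\lceil a^{-2}\ln m\rceil$ sweeps. By (2) the congestion is at most $(1+a)\big(a+\frac1{1-a}\big)\lambda\le(1+\alpha)\lambda$.

b) Compute trees $T_i$ for unit lengths and put $\lambda=\max\{1,\sum_i|T_i|/m\}$. Then $\lambda\le r\,\mathrm{OPT}\le rm\lambda$. Now sweep with $\eta=1/(2\lambda)$, starting from $l\equiv1$. If a sweep more than doubles $l(E)$, then $\lambda<r\,\mathrm{OPT}$ by Lemma 2.1. In this case undo the sweep and double $\lambda$. This happens $O(\ln m)$ times.

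Stop after $t=\lceil\log_2m\rceil$ accepted sweeps. Then $l(E)\le4^t$. With the final $\lambda$, every edge has been used at most $t\ln4/\ln(1+\frac1{2\lambda})\le4\lambda t$ times. Take $\lambda_0=\max\{1,\lambda/2\}$. □

### 2.2. Approximating the fractional optimum

In Lemma 2.1 all requests of a sweep see almost the same lengths. This is more than we need. It suffices that the lengths shown to any one request, *summed over all sweeps*, are not too large.

#### 2.2.1. *Pricing a single edge*

The following routine runs in rounds of $k$ steps. In each step it posts a price and then receives a load. The price behaves like a queue that is served at rate one per round and is pulled towards a base price $b$. Both effects are divided among the steps according to shares $z_i$. The shares move towards the steps that have seen high prices.

**Algorithm 2.3** (PriceEdge)**.**

> $b:=0$, and $z_i:=1/k$ for all $i$
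> *for* each round
> &emsp; $u_0:=b$
> &emsp; *for* $i:=1$ *to* $k$
> &emsp;&emsp; post the price $w_i:=\big(u_{i-1}+z_i(b-1)\big)_+/(1+z_i)$
> &emsp;&emsp; receive the load $x_i$ and put $u_i:=w_i+x_i$
> &emsp; $b:=\big(u_k+\sum_iz_iw_i\big)/2$
> &emsp; $z_i:=z_i\exp(w_i/60)\big/\sum_jz_j\exp(w_j/60)$ for all $i$

The shares are the standard exponential weights [6]. The point of the analysis is that their second-order error is paid for by the pull towards $b$. A cancellation of this kind also underlies the extragradient methods of [7, 18].

**Lemma 2.4.** *Suppose that all loads lie in $[0,\delta]$ and that PriceEdge is stopped after some step of round $s$. Let $X$ be the total load, let $R$ be the sum of price times load over all steps, and let $\Pi_j$ be the sum of the prices posted in step $j$ of the rounds. Then for all $j$,*
$$R-\Pi_j\ \ge\ \tfrac14(X-s)_+^2-60\ln k-\tfrac12\delta X .$$

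*Proof.* Completing round $s$ with zero loads leaves $X$ and $R$ unchanged and cannot decrease $\Pi_j$. So we may assume that all rounds are complete.

Consider one round. Write $\bar w=\sum_iz_iw_i$ and $g_i=w_i-b$, and let $b'$ be the new base price. By the definition of $w_i$, the number
$$d_i:=w_i-u_{i-1}+z_ig_i+z_i$$
satisfies $d_i\ge0$ and $w_id_i=0$. Summing the inequalities $d_i\ge0$ gives
$$2(b'-b)\ge\sum_ix_i-1.\tag{3}$$
From $2w_id_i=0$ we get
$$0\ge w_i^2-u_{i-1}^2+z_i(w_i^2-b^2+g_i^2)+2z_iw_i.$$
Substitute $w_i^2=u_i^2-2w_ix_i-x_i^2$ in the first term and sum over $i$. Since
$$u_k^2+\sum_iz_iw_i^2\ \ge\ u_k^2+\bar w^2=2b'^2+\tfrac12(u_k-\bar w)^2,$$
we obtain
$$\sum_iw_ix_i+\tfrac12\sum_ix_i^2\ \ge\ b'^2-b^2+\bar w+\Delta,\qquad \Delta:=\tfrac12\sum_iz_ig_i^2+\tfrac14(u_k-\bar w)^2.\tag{4}$$

We claim that
$$60\ln\sum_iz_i\exp(w_i/60)\le\bar w+\Delta.\tag{5}$$
Let $g=\max_ig_i$. If $g\le60$, then (5) follows from $\exp(x)\le1+x+x^2$ for $x\le1$, applied to $x=g_i/60$.

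Suppose that $g>60$. The definition of $w_i$ gives
$$g_i+1\ge\frac{u_{i-1}-b+1}{1+z_i}.$$
As $u_0=b$, all $g_i$ exceed $-1$. Also $\prod_i(1+z_i)\le\exp(1)$, so
$$u_k-b\ge(g+1)\exp(-1)-1\ge(g+1)/3.$$
Therefore
$$\Delta\ge\tfrac12(\bar w-b)^2+\tfrac14(u_k-\bar w)^2\ge\tfrac16(u_k-b)^2\ge\frac{(g+1)^2}{54}\ge g+1.$$
The left side of (5) is at most $b+g\le\bar w+1+g$. This proves (5).

Now insert (5) into (4) and sum over the rounds. The left sides of (5) add up to
$$60\ln\Big(\frac1k\sum_i\exp(\Pi_i/60)\Big)\ge\Pi_j-60\ln k.$$
By (3), the final base price is at least $\frac12(X-s)_+$. Finally, the squared loads sum to at most $\delta X$. □

#### 2.2.2. *Raising the stakes*

By Lemma 2.4, an edge makes a profit once its load exceeds the number of rounds by order $\sqrt{\ln k}$. We let it reinvest this profit.

**Algorithm 2.5** (SteepCongestion$(\lambda,\alpha)$)**.**

> $H:=27\sqrt{\ln k}+60/(\alpha\lambda)$, $\ s_0:=\lceil8H/\alpha\rceil$, $\ t:=\lceil4H\alpha^{-1}\log_2(4m)\rceil$
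> *for* $e\in E$: $\ stake(e):=1$, start a copy of PriceEdge
> *repeat* $t$ times, *for* $i:=1$ *to* $k$
> &emsp; $l(e):=stake(e)\cdot(\text{price posted by the copy of }e)$ for all $e$
> &emsp; let $T$ be the answer to the call $(i,l)$
> &emsp; *for* $e\in E$
> &emsp;&emsp; pass the load $1/\lambda$ if $e\in T$, and $0$ otherwise
> &emsp;&emsp; let $X$ be the total load of the copy and $s$ the number of rounds it has begun
> &emsp;&emsp; *if* $X\ge s+H$ *then* double $stake(e)$ and start a new copy
> &emsp;&emsp; *else if* $s_0$ rounds are complete *then* halve $stake(e)$ and start a new copy
> *return* the average of the $t$ sweeps

The rounds of a copy need not be aligned with the sweeps. Within one copy, however, each step number belongs to a fixed request.

**Theorem 2.6.**

a) *If $\lambda\ge\max\{1,r\,\mathrm{OPT}\}$ and $0<\alpha\le1$, then SteepCongestion returns a solution of congestion at most $(1+\alpha)\lambda$. It uses $O\big((\alpha^{-1}\sqrt{\ln k}+\alpha^{-2}\lambda^{-1})\ln m\big)$ sweeps.*

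b) *If $\mathrm{OPT}\ge1$, then a fractional solution of congestion at most $(1+\varepsilon)r\,\mathrm{OPT}+1$ can be found deterministically in $O(D\ln m)$ sweeps, with $O(m)$ further operations per call.*

*Proof.* a) Put $\Gamma=H^2/12$. Every copy satisfies
$$X\le s+H+1\le10H/\alpha\tag{6}$$
at all times. By the choice of $H$, it follows that $60\ln k+X/(2\lambda)\le\Gamma$. So by Lemma 2.4, $R-\Pi_j\ge-\Gamma$ always holds. If the copy ends with a doubling, then $R-\Pi_j\ge H^2/4-\Gamma=2\Gamma$.

Let $R(e)$ be the sum of $l(e)/\lambda$ over all calls so far whose answer contains $e$. Let $\Pi_j(e)$ be the sum of $l(e)$ over all calls so far for request $j$. By induction over the copies, the balance $2\Gamma+R(e)-\Pi_j(e)$ is at least $2\Gamma\cdot stake(e)$ whenever a copy starts. Hence it is always at least $\Gamma\cdot stake(e)$.

On the other hand, (1) and $\lambda\ge r\,\mathrm{OPT}$ give
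$$\sum_eR(e)\le\frac r\lambda\sum_e\sum_jc_j^*(e)\Pi_j(e)\le\sum_e\max_j\Pi_j(e).$$
Thus $\sum_e stake(e)\le2m$.

An edge halves its stake at most $t/s_0$ times, so it doubles it at most $\log_2(2m)+t/s_0$ times. It therefore has at most $C:=\log_2(4m)+2t/s_0$ copies. Together these begin at most $t+C$ rounds. By (6), the total load of the edge is at most
$$t+C(H+2)\le t+2HC\le(1+\alpha)t.$$
Multiplying by $\lambda/t$ proves a).

b) We maintain a number $lo\in[1,r\,\mathrm{OPT}]$ and a solution of congestion $hi$. Corollary 2.2b provides these with $hi\le8\,lo$. While $hi>(1+\varepsilon)lo+1$, put
$$g=hi/lo-1\le7,\qquad\lambda=(1+g/3)\,lo,\qquad\alpha=g/10,$$
and run the cheaper of the algorithms from a) and Corollary 2.2a.

If the result has congestion at most $(1+\alpha)\lambda$, keep it and update $hi$. Otherwise $\lambda<r\,\mathrm{OPT}$, and we put $lo:=\lambda$. In both cases the new value of $g$ is at most $2g/3$.

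Inside the loop we have $g>\varepsilon$ and $\alpha\lambda\ge1/10$. So an iteration takes $O(\min\{g^{-2},g^{-1}\sqrt{\ln k}\}\ln m)$ sweeps, and these bounds sum to $O(D\ln m)$.

A copy of PriceEdge needs $O(1)$ amortized operations per step. Restarting takes constant time, since the uniform shares of the first round need not be stored. □

### 2.3. Approximating the integral optimum

**Corollary 2.7.** *If $\mathrm{OPT}\ge1$, then Steiner trees with congestion at most*
$$(1+\varepsilon)r\,\mathrm{OPT}+O(\sqrt{\mathrm{OPT}\ln m}+\ln m)$$
*can be found deterministically in time $O(k(\beta+m)D\ln m)$, where $\beta$ is the time for one call.*

*Proof.* We apply Raghavan's method [17] to the solution of Theorem 2.6b. Let $\mu=(1+\varepsilon)r\,\mathrm{OPT}+1$ and $\theta=\min\{1,\sqrt{\ln m/\mu}\}$. The quantity $\sum_e\prod_i(1+\theta c_i(e))$ is at most $m\exp(\theta\mu)$ and is affine in each $c_i$. So we can replace each $c_i$ in turn by one of its trees without increasing it. This takes $O(m)$ operations per stored tree. The resulting congestion is at most
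$$\frac{\ln m+\theta\mu}{\ln(1+\theta)}\le\mu+2\sqrt{\mu\ln m}+2\ln m.\qquad\square$$

### 2.4. One sweep with few random bits

That one random sweep suffices for large $\mathrm{OPT}$ is known [9]. For comparison with Section 3 we need a version that uses few random bits.

**Theorem 2.8.** *There is a constant $C$ with the following property. If $\lambda\ge\max\{r\,\mathrm{OPT},\,C\varepsilon^{-8}\ln^4m\}$, then one sweep yields an integral solution of congestion at most $(1+\varepsilon)\lambda$ with probability at least $1-1/m$. Its order is chosen in advance with $O\big((1+\ln m/\ln\lambda)\ln k\big)$ random bits.*

*Proof.* We may assume $\lambda<k$. Put $\alpha=\varepsilon/8$, let $B$ be the least power of two with $B\ge\alpha^{-2}\ln m$, and put $\nu=\lambda/B$. Let $d\ge4$ be the least even integer with $\lambda^{d/4}\ge8m^2B$. Then $d=O(1+\ln m/\ln\lambda)$.

Assign the requests to $B$ batches uniformly and $d$-wise independently. A random polynomial of degree less than $d$ over a field with $2^{\lceil\log_2k\rceil}$ elements does this with the stated number of bits.

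We use Lemma 2.3 of Bellare and Rompel [3]. It says that a sum of $d$-wise independent $[0,1]$-valued variables with mean $\mu$ deviates from $\mu$ by $A$ or more with probability at most $8\big((d\mu+d^2)/A^2\big)^{d/2}$.

Apply this to $\sum_{i\in I}c_i^*(e)$ for a batch $I$ and an edge $e$, with $\mu\le\nu/r$ and $A=\alpha\nu/r$. For large $C$ we have $d\le\nu$ and
$$(d\mu+d^2)/A^2\le8dB/(\alpha^2\lambda)\le\lambda^{-1/2}.$$
So with probability at least $1-1/m$, all batches and edges satisfy $r\sum_{i\in I}c_i^*(e)\le(1+\alpha)\nu$.

Serve the batches one after the other with $\eta=\alpha/\nu$. By (2), the congestion is at most $(1+\alpha)(1+4\alpha)\lambda\le(1+\varepsilon)\lambda$. □

## 3. A matching lower bound

A *black-box instance* consists of a set $E$ of $m$ edges, arbitrary nonempty families $\mathcal T_1,\dots,\mathcal T_k$ of subsets of $E$, and an $r$-approximate oracle. A *black-box algorithm* knows the numerical parameters, makes calls, and may compute without restriction. For each request it must output a convex combination of the sets returned for that request. All algorithms of Section 2 are of this kind.

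**Theorem 3.1.** *There are constants $c,\varepsilon_0>0$ such that the following holds. Let $\varepsilon\le\varepsilon_0$, let $(\varepsilon^{-1}\ln m)^{40}\le k\le m^{1/50}$, and put $\lambda=\frac12(1+\frac\varepsilon4)k^{1/4}$. Consider a black-box algorithm that makes at most $ckD\ln m$ calls.*

a) *If it is deterministic, then it fails to reach congestion $(1+\varepsilon)\lambda$ on some instance that has an integral solution of congestion at most $\lambda/r$.*

b) *Suppose it is randomized, but draws its sequence of requests before the first call from a list of at most $\sqrt m$ sequences. Then it fails on some such instance with probability at least $0.99$. The lengths may use unlimited randomness.*

For this $\lambda$, Theorem 2.6a and Corollary 2.2a solve the threshold problem with $O(kD\ln m)$ calls. Theorem 2.8 solves it with $k$ calls and $O(\ln m)$ random bits. Moreover, $\sqrt{\lambda\ln m}+\ln m=o(\varepsilon\lambda)$ as $\varepsilon\to0$. So a), applied with $2\varepsilon$ in place of $\varepsilon$, shows that the number of calls in Corollary 2.7 is optimal as well.

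The idea is to let every edge divide its capacity among the requests by a martingale. The oracle reveals the current shares, and the hidden optimum uses the final ones. On a small set of edges, every request has a large share at just the moments when it is called. The shares can fluctuate until they concentrate on few requests, which allows a total variance of order $\ln k$. This is where $\sqrt{\ln k}$ comes from.

We split the proof into three lemmas. They require only
$$\varepsilon\le\varepsilon_0,\qquad\varepsilon^{-12}\le k\le m^{1/20},\tag{7}$$
with $\varepsilon_0$ small, so that $k$ and $m$ are large. Put
$$\gamma=5\varepsilon,\quad J=\Big\lfloor\tfrac1{16}\min\{\gamma^{-2},\gamma^{-1}\sqrt{\ln k}\}\Big\rfloor,\quad\mu=J^{-1/2},\quad\sigma=\gamma\sqrt J,$$
$$\kappa=k^{3/4},\quad M=\lfloor k/10\rfloor,\quad L=\lfloor JM/200\rfloor,\quad K=\lfloor(\ln m)/20\rfloor,\quad N=KL.$$
Then
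$$\sigma\mu=\gamma\le\sigma\le\tfrac14,\qquad\sigma^2J\le\tfrac{\ln k}{256},\qquad J\sigma\kappa\le\tfrac{\gamma k}{100}.$$
Also $N=\Theta(kD\ln m)$ and $N\le m^{1/15}$.

### 3.1. One edge during one epoch

Let $\xi_1,\dots,\xi_J\in\{-1,1\}$ be independent coins. They have mean $0$ under the measure $\mathbf P$ and mean $\mu$ under the measure $\tilde{\mathbf P}$. The corresponding expectations are $\mathbf E$ and $\tilde{\mathbf E}$. Put $A_0=\{1,\dots,M\}$, and let $\rho_i=1-\gamma$ for $i\in A_0$ and $\rho_i=1$ otherwise.

**Lemma 3.2.** *For each sequence $i_1,\dots,i_L$ of requests there are functions $Y_1,\dots,Y_L$ and $Y_1^*,\dots,Y_k^*$ of the coins, with values in $[0,2\kappa-1]$, and a filtration $(\mathcal F_\tau)$ such that:*

a) *$Y_\tau$ is $\mathcal F_\tau$-measurable and does not depend on $i_{\tau+1},\dots,i_L$.*

b) *All these functions have $\mathbf P$-mean at least 1. If $V=Y^*_{i_\tau}$, or $V=Y_{\tau'}$ with $\tau'>\tau$ and $i_{\tau'}=i_\tau$, then $\mathbf E[V\mid\mathcal F_\tau]\ge Y_\tau$.*

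c) *$\sum_iY_i^*\le(1+\gamma/25)k$ always holds.*

d) *$\tilde{\mathbf E}Y_\tau\ge(1+0.8\gamma)\rho_{i_\tau}$.*

*Proof.* Append $1,\dots,k$ to the sequence. Each request has a *value* $v_i^j$ and a *base* $a_i^j$, with $v_i^0=a_i^0=1$. In stages $j=1,\dots,J$ we cover the positions of the sequence by consecutive blocks.

Stage $j$ is *idle* if position $L$ is already covered or $\max_ia_i^{j-1}>\kappa$. In that case put $A_j=A_{j-1}$. Otherwise, block $j$ is the shortest interval that starts at the first uncovered position and whose set of requests $A_j$ satisfies $\sum_{i\in A_j}a_i^{j-1}\ge M$. In both cases put
$$\chi_i^j=\mathbf 1_{A_j}(i)-\mathbf 1_{A_{j-1}}(i),\qquad v_i^j=v_i^{j-1}+\sigma\xi_ja_i^{j-1}\chi_i^j,\qquad a_i^j=\begin{cases}a_i^{j-1}&i\in A_j,\\ v_i^j&i\notin A_j.\end{cases}$$
An idle stage changes nothing, so all later stages are idle too.

By induction, $|v_i^j-a_i^j|\le\sigma a_i^j$ and $0<v_i^j\le\frac32\kappa$. The base weights of $A_j$ and $A_{j-1}$ both lie in $[M,M+\kappa]$. Hence
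$$\Big|\sum_iv_i^j-k\Big|\le j\sigma\kappa\le\gamma k/100.\tag{8}$$
In particular, the total base weight exceeds $M$. So the appended requests always allow a block to be completed.

The set $A_j$ is determined by $\xi_1,\dots,\xi_{j-1}$. Thus $v_i^j$ is a $\mathbf P$-martingale. Put
$$\tilde v_i^j=v_i^j-\gamma a_i^j\mathbf 1_{A_j}(i).$$
Its increments are $(\sigma\xi_j-\gamma)a_i^{j-1}\chi_i^j$, so it is a $\tilde{\mathbf P}$-martingale, starting at $\rho_i$. Moreover,
$$\tfrac12a_i^j\le\tilde v_i^j\le v_i^j\le\tfrac54a_i^j.\tag{9}$$

For $\tau\le L$, let $U_\tau$ be the event that position $\tau$ is never covered. Let $j(\tau)$ be the number of the block containing $\tau$, with $j(\tau)=J$ on $U_\tau$. The $j(\tau)$ are nondecreasing stopping times. Let $\mathcal F_\tau$ be the $\sigma$-field of the coins up to time $j(\tau)$.

We claim that $\tilde{\mathbf P}(U_L)\le1/50$. There are two ways in which $U_L$ can occur.

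- Some $a_i^J$ exceeds $\kappa$. By (9), $\tilde{\mathbf E}(\tilde v_i^J)^2\le(1+4\sigma^2)^J\le k^{1/64}$. So this has probability at most $4k^{1+1/64}/\kappa^2\le1/100$.
- All $J$ blocks end before position $L$. Then $\sum_{\tau\le L}a_{i_\tau}^{j(\tau)}\ge JM$. By (9) and optional stopping, each summand has $\tilde{\mathbf P}$-mean at most 2. So this has probability at most $2L/(JM)\le1/100$.

To make up for the event $U_\tau$, we add the constants
$$d_i(\tau)=\gamma\,\tilde{\mathbf E}[\tilde v_i^J\mathbf 1_{U_\tau}]\in[0,\gamma],$$
which are nondecreasing in $\tau$. Define
$$Y_\tau=v_{i_\tau}^{j(\tau)}+d_{i_\tau}(\tau),\qquad Y_i^*=v_i^J+d_i(L).$$

The blocks ending before $\tau$, the number $j(\tau)$, and the final state on $U_\tau$ depend only on the coins and $i_1,\dots,i_{\tau-1}$. If $\tau$ lies in block $j$, then $i_\tau\in A_j$ whatever follows. This proves a). Part b) follows by optional stopping. Part c) follows from (8), (9) and $\tilde{\mathbf P}(U_L)\le1/50$.

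For d), let $i=i_\tau$. Outside $U_\tau$ we have $i\in A_{j(\tau)}$, and (9) gives $v_i^{j(\tau)}\ge(1+0.8\gamma)\tilde v_i^{j(\tau)}$. On $U_\tau$ we have $v_i^{j(\tau)}\ge\tilde v_i^J$, and $d_i(\tau)$ supplies the missing term. Hence
$$\tilde{\mathbf E}Y_\tau\ge(1+0.8\gamma)\,\tilde{\mathbf E}\tilde v_i^{j(\tau)}=(1+0.8\gamma)\rho_i.\qquad\square$$

### 3.2. One edge during the whole run

Put $p=1/(2\kappa)$, so that $\lambda=(1+\gamma/20)pk$. Let
$$\beta_i=\tfrac p2\big(1+(1+0.8\gamma)\rho_i\big).$$
Since $M\le k/10$, we have
$$\sum_i\beta_i\ge(1+0.34\gamma)pk.\tag{10}$$

**Lemma 3.3.** *There is a finite probability space with a function $y$, satisfying $0\le y\le m^{1/5}$ and $\mathbf Ey\le1$, that has the following property. For each sequence $i_1,\dots,i_N$ there are $[0,1]$-valued variables $X_1,\dots,X_N$ and $Z_1,\dots,Z_k$ and a filtration $(\mathcal F_\tau)$ such that:*

a) *$X_\tau$ is $\mathcal F_\tau$-measurable and does not depend on $i_{\tau+1},\dots,i_N$.*

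b) *If $V=Z_{i_\tau}$, or $V=X_{\tau'}$ with $\tau'>\tau$ and $i_{\tau'}=i_\tau$, then $\mathbf E[V\mid\mathcal F_\tau]\ge X_\tau$.*

c) *$\sum_iZ_i\le(1+\gamma/25)pk$ always holds.*

d) *$\mathbf E[yX_\tau]\ge\beta_{i_\tau}-m^{-1/10}$.*

*Proof.* Cut the sequence into $K$ epochs of length $L$. Apply Lemma 3.2 to each, with fresh coins. After each epoch toss a further fair coin that says *stop* or *go*.

If the first *stop* follows epoch $q$, put $Z_i=pY_i^*$, with $Y_i^*$ taken from epoch $q$. If there is no *stop*, put $Z_i=p$. Let $X_\tau=\frac p2(1+Y_\tau)$ if no *stop* precedes the epoch of $\tau$, and let $X_\tau=Z_{i_\tau}$ otherwise. The field $\mathcal F_\tau$ is generated by all coins of earlier epochs and the field from Lemma 3.2 for the current one.

Parts a) and c) are immediate. Part b) is trivial after a *stop*, and within one epoch it is Lemma 3.2b.

In the remaining case, $V$ is $Z_{i_\tau}$ or belongs to a later epoch. With probability $\frac12$ the next coin says *stop*. Then $V=pY^*_{i_\tau}$, which has conditional mean at least $pY_\tau$. Otherwise $V$ has conditional mean at least $p$, by backward induction over the epochs and Lemma 3.2b. The average of these two bounds is $X_\tau$.

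Extend $\tilde{\mathbf P}$ so that all further coins say *go*. Its density with respect to $\mathbf P$ is
$$\Lambda=2^K\,\mathbf 1\{\text{no stop}\}\prod(1+\mu\xi),$$
where the product runs over all $KJ$ coins $\xi$. We have
$$\tilde{\mathbf E}\Lambda=2^K(1+1/J)^{KJ}\le m^{1/10}.$$
Put $y=\Lambda\,\mathbf 1\{\Lambda\le m^{1/5}\}$. By Markov's inequality, $\mathbf E[yX_\tau]\ge\tilde{\mathbf E}X_\tau-m^{-1/10}$. Now d) follows from Lemma 3.2d. □

### 3.3. The instance

Give each edge $e$ an independent copy of the space in Lemma 3.3. Also give it independent uniform numbers $\omega_0(e),\dots,\omega_N(e)\in[0,1)$. For a sequence $o=(i_1,\dots,i_N)$ we define an instance $I(o)$.

Put $e$ into the set $R_\tau$ if $\omega_\tau(e)<X_\tau(e)$. Next, lay intervals of lengths $Z_1(e)/r,\dots,Z_k(e)/r$ side by side. Put $e$ into $T_i^*$ if the $i$th interval meets $\omega_0(e)+\mathbb Z$. Given the coins, this has probability $Z_i(e)/r$. Every edge lies in at most $(1+\gamma/25)pk/r+1\le\lambda/r$ of the sets $T_i^*$.

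Let $h=\lceil m^{3/5}\rceil$ and $h_\tau=(N+1-\tau)h$. Let $\mathcal B_\tau$ consist of all sets obtained from $R_\tau$ by deleting at most $h_\tau$ edges. The family $\mathcal T_i$ consists of $T_i^*$ and the members of all $\mathcal B_\tau$ with $i_\tau=i$. Thus $I(o)$ always has an integral solution of congestion at most $\lambda/r$.

On a call $(i,l)$, the oracle takes the shortest member $C$ of these families $\mathcal B_\tau$. Ties are broken by the smallest $\tau$, and then by a fixed order of all sets. It returns $C$ if $C$ exists and $l(C)\le r\,l(T_i^*)$. Otherwise it returns $T_i^*$. This oracle is $r$-approximate.

The *provisional answer* to the $\tau$th call $(i_\tau,l_\tau)$ is the set chosen in the same way as $C$, but only among the families $\mathcal B_{\tau'}$ with $\tau'\le\tau$ and $i_{\tau'}=i_\tau$.

**Lemma 3.4.** *Fix $o$ and a deterministic rule that computes $l_\tau$ from the earlier provisional answers. With probability at least $1-\exp(-m^{1/5}/6)$, the following hold.*

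a) *Each provisional answer equals the answer of the oracle of $I(o)$.*

b) *Every fractional solution composed of provisional answers has congestion greater than $(1+\varepsilon)\lambda$.*

*Proof.* a) Fix $\tau$ and put $i=i_\tau$. Condition on $\mathcal F_\tau$ for all edges and on $\omega_1,\dots,\omega_{\tau-1}$. This determines $l:=l_\tau$, and the edges remain independent.

Let $\theta$ be one of the at most $m$ values of $l$, and put $l^\theta=\min\{l,\theta\}$. Consider the differences
$$r\,l^\theta(T_i^*)-l^\theta(R_\tau)\qquad\text{and}\qquad l^\theta(R_{\tau'})-l^\theta(R_\tau)\quad(\tau'>\tau,\ i_{\tau'}=i).$$
Each is a sum of $m$ independent terms in $[-\theta,2\theta]$. By Lemma 3.3b, these terms have nonnegative mean. By Hoeffding's inequality [10], a given difference is less than $-h\theta$ with probability at most $\exp(-m^{1/5}/5)$. Assume that none of these at most $N^2m$ events occurs.

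If $|R_\tau|\le h_\tau$, then $\mathcal B_\tau$ contains the empty set, and a) holds for this call. Otherwise, let $C$ arise from $R_\tau$ by deleting its $h_\tau$ longest edges. Let $\theta$ be the least deleted length. Then
$$l(C)=l^\theta(R_\tau)-h_\tau\theta.$$
For $\tau'>\tau$ with $i_{\tau'}=i$ and any $C'\in\mathcal B_{\tau'}$, we get
$$l(C')\ge l^\theta(R_{\tau'})-h_{\tau'}\theta\ge l^\theta(R_\tau)-(h+h_{\tau'})\theta\ge l(C).$$
Likewise, $r\,l(T_i^*)\ge l^\theta(R_\tau)-h\theta\ge l(C)$. So the oracle returns the provisional answer.

b) We use $y$ as a length function. Apply Hoeffding's inequality and Lemma 3.3d. Except for $N+1$ events of probability at most $\exp(-2m^{1/5})$ each, we have
$$y(E)\le m+hm^{1/5}\le(1+\gamma/100)m$$
and, for all $\tau$,
$$y(R_\tau)\ge m(\beta_{i_\tau}-m^{-1/10})-hm^{1/5}.$$
Since $(N+1)hm^{1/5}\le m^{9/10}$, every $C\in\mathcal B_\tau$ satisfies $y(C)\ge m(\beta_{i_\tau}-2m^{-1/10})$.

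Let $c_{\max}$ be the congestion of a solution composed of such sets. By (10) and $km^{-1/10}\le1$,
$$c_{\max}\,y(E)\ \ge\ m\sum_i(\beta_i-2m^{-1/10})\ \ge\ (1+0.32\gamma)\,mpk.$$
Hence $c_{\max}\ge(1+0.3\gamma)pk>(1+\varepsilon)\lambda$.

The probabilities of all excluded events sum to at most $\exp(-m^{1/5}/6)$. □

*Proof of Theorem 3.1.* a) Condition (7) holds. For small $c$ we may assume, after adding dummy calls, that the algorithm makes exactly $N$ calls.

For each $o$, consider the rule that uses the lengths of the algorithm as long as its requests agree with $o$, and zero lengths afterwards. There are $k^N$ sequences, and $N\ln k\le m^{1/15}\ln m$. So some outcome of the random choices satisfies the conclusions of Lemma 3.4 for all $o$ simultaneously. Fix such an outcome.

Now run the algorithm, giving it provisional answers. This is well defined, because by Lemma 3.3a the $\tau$th provisional answer does not depend on later requests. Let $o$ be the resulting sequence. By Lemma 3.4a, this is the run of the algorithm on $I(o)$. By Lemma 3.4b, it fails.

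b) Put $m'=\lfloor\sqrt m\rfloor$. Then (7) holds with $m'$ in place of $m$, and the corresponding $N$ is still $\Theta(kD\ln m)$. For small $c$ we may assume that all listed sequences have this length.

For each listed sequence $o$, build an independent instance $I(o)$ on its own part of $m'$ edges. A member of $\mathcal T_i$ is a union of one member from each part, and the oracle answers in each part separately. It is again $r$-approximate, and the optimum is still attained within $\lambda/r$ by an integral solution.

Condition on the random choices of the algorithm, which determine $o$, and on all parts other than $I(o)$. The lengths on $I(o)$ then follow a deterministic rule. By Lemma 3.4, the algorithm fails with probability at least $0.99$. By averaging, this also holds for some fixed instance. □

## 4. Concluding remarks

Steep lengths do save sweeps, but in the black-box model they cannot make their number constant. Already for $\varepsilon=\varepsilon_0$, a deterministic algorithm needs $\Omega(\ln m)$ sweeps. So a proof that the heuristic of [2] comes arbitrarily close to $r\,\mathrm{OPT}$ in a fixed number of sweeps would have to use the randomness of the requests or further properties of Steiner trees.

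The constants in Algorithm 2.5 are large, it stores $km$ shares, and we have not implemented it. Theorem 3.1 does not bound algorithms that exploit the graph structure. We also do not know whether part b) remains true when the order of the calls is both random and adaptive.

## References

[1] S. Agrawal and N.R. Devanur, Fast algorithms for online stochastic convex programming, in *Proc. 26th SODA* (2015).

[2] A. Baltz and A. Srivastav, Fast approximation of minimum multicast congestion – implementation versus theory. *RAIRO Oper. Res.* **38** (2004) 319–344.

[3] M. Bellare and J. Rompel, Randomness-efficient oblivious sampling, in *Proc. 35th FOCS* (1994) 276–287.

[4] D. Blankenburg, Resource sharing revisited: local weak duality and optimal convergence, in *Proc. 30th ESA*, LIPIcs **244** (2022) 20:1–20:14.

[5] R. Carr and S. Vempala, Randomized metarounding, in *Proc. 32nd STOC* (2000) 58–62.

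[6] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press (2006).

[7] L. Chen, A. Graur and A. Sidford, Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373.

[8] N. Garg and J. Könemann, Faster and simpler algorithms for multicommodity flow and other fractional packing problems, in *Proc. 39th FOCS* (1998) 300–309.

[9] A. Gupta and M. Molinaro, How the experts algorithm can help solve LPs online. arXiv:1407.5298.

[10] W. Hoeffding, Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** (1963) 13–30.

[11] K. Jansen and H. Zhang, An approximation algorithm for the multicast congestion problem via minimum Steiner trees, in *Proc. 3rd ARACNE* (2002) 77–90.

[12] T. Kesselheim, R. Kleinberg and R. Niazadeh, Secretary problems with non-uniform arrival order, in *Proc. 47th STOC* (2015).

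[13] P. Klein and N.E. Young, On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.* **44** (2015) 1154–1172.

[14] V. Kolmogorov, Multiplicative weights for mixed block constraints and maximum multicommodity flow. arXiv:2611.01920.

[15] D. Müller, K. Radke and J. Vygen, Faster min-max resource sharing in theory and practice. *Math. Program. Comput.* **3** (2011) 1–35.

[16] T. Radzik, Fast deterministic approximation for the multicommodity flow problem. *Math. Program.* **78** (1997) 43–58.

[17] P. Raghavan, Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. System Sci.* **37** (1988) 130–143.

[18] J. Sherman, Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, in *Proc. 49th STOC* (2017).

[19] S. Vempala and B. Vöcking, Approximating multicast congestion, in *Proc. 10th ISAAC* (1999) 367–372.

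[20] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.
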